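# AC Optimal Power Flow: spectral bounds on the number of binary variables in an iterative MILP scheme for Global Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oustry proved that an iterative Mixed-Integer Linear Programming (MILP) scheme, which partitions voltage magnitudes and angle differences throughout the network, converges asymptotically to global minimizers of the AC Optimal Power Flow problem. For every instance with positive lower voltage bounds and at least one controllable bus, we give a geometrically convergent scheme whose relaxation of accuracy $\varepsilon$ has at most $(2k-1)\log_4(1/\varepsilon)+48\tau^2/\varepsilon+O(1)$ binary variables. The parameters $k,\tau$ and the constant term come from a matrix inequality on the network data. If the fixed loads satisfy a spectral radius condition, we can take $\tau=0$ and $k$ equal to the number of controllable buses, on any topology. In resistive-inductive networks, we can take $k=1$ and $\tau$ at most twice the product of the total current rating and the largest driving-point impedance. The bound then involves neither the number of buses nor the number of generators. For relaxations of the whole feasible set, we exhibit instances on which the coefficient $2k-1$, or the order $1/\varepsilon$, cannot be improved.

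**Keywords** ACOPF, Global Optimization, Second-Order Cone Programming, Mixed-Integer Linear Programming.

## 1 Introduction

### 1.1 Motivation and related works

The Alternating-Current Optimal Power Flow (ACOPF) problem asks for the cheapest dispatch compatible with the physics and the limits of a network with $n$ buses. Oustry [18] solves it through a sequence of MILP relaxations. His main result [18, Theorem 9] states that this scheme either stops with a global minimizer, or certifies infeasibility, or converges to the optimal value with globally optimal limit points. No rate is given, and the scheme may partition every voltage magnitude and every angle difference of a chordal extension of the network. Since the worst-case cost of a MILP is exponential in its number of binary variables, we ask how many are needed. The existing guarantees fall into three groups.

- **Adaptive piecewise relaxations.** Schemes related to [18] appear in [1, 15, 16], and a general convergence theory is developed in [11]. They refine nonlinear terms throughout the network. In a Branch-and-Bound setting, Lambert [14] needs to enforce only $2n$ nonconvex equalities.
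- **Logarithmic encodings.** Dong and Luo [13] and Beach, Hildebrand and Huchette [4] relax a square to accuracy $\varepsilon$ with $\log_4(1/\varepsilon)+O(1)$ binary variables. Applied to the voltage coordinates after fixing a phase, this gives $(2n-1)\log_4(1/\varepsilon)+O(n)$ binary variables. Tang et al. [20] encode the cone surfaces attached to the lines in a similar way.
- **Bounded treewidth.** Bienstock and Muñoz [6] construct Linear Programming (LP) approximations whose size is polynomial in $1/\varepsilon$, with an exponent proportional to the treewidth.

### 1.2 Contributions and organization of the paper

Our main result, Theorem 8, gives the three alternatives of [18, Theorem 9] for a new scheme, with a geometric rate and with $O(\log(1/\varepsilon))$ MILP solves for tolerance $\varepsilon$. These two features rest on known encodings. The main novelty is the number of binary variables. We assume positive lower voltage bounds and let $g\ge1$ be the number of buses whose injection is not fixed.

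- We introduce a second-order cone inequality for fixed loads. It replaces the coefficient $2n-1$ above by $2k-1$, where $k\le n$ comes from one eigenvalue decomposition. Under a spectral radius condition on the loads, $k=g$ suffices, and only generator voltages are partitioned.
- For resistive-inductive networks, we obtain a bound $\log_4(1/\varepsilon)+48\tau^2/\varepsilon+O(1)$ that involves neither $n$, nor $g$, nor the treewidth. Here $\tau$ measures the total loading, and the constant term depends only on the no-load voltage ratios.
- We prove lower bounds for all mixed-integer convex relaxations of the feasible set. Under the spectral condition, the coefficient $2g-1$ is optimal on connected, strictly feasible instances with a nonzero fixed load. The threshold in that condition is sharp. With general admittance matrices, the order $1/\varepsilon$ is necessary for bounded $\tau$.

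If every bus is controllable and $\tau$ is large, our bounds give no gain over [4, 13]. The paper contains no numerical experiments.

Section 2 states the problem and defines $k$ and $\tau$. Section 3 presents the conic relaxation, Section 4 the MILP scheme, and Section 5 the lower bounds.

### 1.3 Mathematical notation

We write $x^*$ for the complex conjugate, $\mathbf i$ for the imaginary unit and $\|\cdot\|$ for the Euclidean norm. For a matrix $A$, we write $A^{\mathsf H}$ for its Hermitian transpose, $\|A\|_F$ for its Frobenius norm and $|A|$ for its entrywise modulus. As in [18], arithmetic and MILP solves are exact.

## 2 Formulations and certificates for the ACOPF

### 2.1 Formulations

We use the model of [18], with a set $\mathcal B$ of $n$ buses and a set $\mathcal G$ of $m$ generators, those at bus $b$ forming $\mathcal G_b$. Let $Y$ be the bus admittance matrix. A line joining $b$ and $a$ has two ends $(b,a)$ and $(a,b)$, and the current at the end $(b,a)$ is $I_{ba}(V)=y_{ba}V_b+y'_{ba}V_a$. The line and shunt coefficients are arbitrary complex numbers. Problem (**ACOPF**) minimizes
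$$f(S)=\sum_{i\in\mathcal G}\big(c_{1i}\operatorname{Re}S_i+c_{2i}(\operatorname{Re}S_i)^2\big),\qquad c_{2i}\ge0,$$
over $(S,V)\in\mathbb C^m\times\mathbb C^n$, subject to
$$\underline s_i\le S_i\le\bar s_i\quad\text{for each generator},\tag{1}$$
$$\underline v_b^2\le|V_b|^2\le\bar v_b^2\quad\text{for each bus},\tag{2}$$
$$\textstyle\sum_{i\in\mathcal G_b}S_i-S_b^{\mathsf d}=V_b(YV)_b^*\quad\text{for each bus},\tag{3}$$
$$|V_bI_{ba}(V)^*|\le\bar S_{ba}\quad\text{for each line end},\tag{4}$$
$$V_bV_a^*\in\mathcal C_{ba}\quad\text{for each line end}.\tag{5}$$
Constraint (1) applies to real and imaginary parts. The convex polyhedral cone $\mathcal C_{ba}\subset\mathbb C$ expresses the angle limits. **We assume throughout that $0<\underline v_b\le\bar v_b\le2$.** The optimal value is denoted by $\mathsf{val}$.

Let $\mathcal E\subset\mathcal B\times\mathcal B$ be any symmetric set containing the diagonal and the line ends, and let $W(V)=(V_bV_a^*)_{(b,a)\in\mathcal E}$. Replacing the products $V_bV_a^*$ by variables $W_{ba}=W_{ab}^*$ makes (2)–(5) convex. Problem ($\mathbf{ACOPF_W}$) minimizes $f$ subject to (1), to these convex constraints, and to $W=W(V)$ for some $V$. When $\mathcal E$ comes from a tree decomposition, this is the reformulation of [18, Theorem 2]. The feasibility error used in [18] is
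$$\mathsf{err}(W)=\max_{(b,a)\in\mathcal E}\big||W_{ba}|^2-W_{bb}W_{aa}\big|.$$
We also let $\mathsf{res}(S,V)$ be the largest violation of (2)–(5), that of (5) being the distance to the cone. Finally, $\Lambda$ is one plus the largest of the numbers $\sum_a|Y_{ba}|$ and $|y_{ba}|+|y'_{ba}|$.

### 2.2 Certificates

Under (1), the left-hand side of (3) ranges over a rectangle. We call $b$ *passive* if this rectangle is a single point $s_b$, and *active* (or controllable) otherwise. Let $\mathcal D$ and $\mathcal A$ be the sets of passive and active buses. **We assume $g=|\mathcal A|\ge1$.** With $\hat s_b$ the largest modulus in the rectangle, we set
$$\iota_b=\hat s_b/\underline v_b\quad(b\in\mathcal B),\qquad\kappa_b=|s_b|/\underline v_b^2\quad(b\in\mathcal D),\qquad K=\operatorname{diag}(\kappa_b)_{b\in\mathcal D}.$$
Every feasible $V$ satisfies $|(YV)_b|\le\iota_b$, so we call $\iota_b$ the current rating of $b$. For $d\in\mathbb R_+^{\mathcal D}$, we define the Hermitian form
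$$H_d(V)=\sum_{b\in\mathcal D}d_b\big(|(YV)_b|^2-\kappa_b^2|V_b|^2\big),$$
which we identify with its matrix.

▶ **Definition 1.** *A* certificate *consists of $d\in\mathbb R_+^{\mathcal D}$, $F\in\mathbb C^{k\times n}$ with $k\ge1$, and $G\in\mathbb C^{n\times n}$ with columns $G_b$, such that*
$$Q(V):=\|FV\|^2+\|GYV\|^2+H_d(V)\ \ge\ |V_a|^2\qquad\text{for all }V\in\mathbb C^n,\ a\in\mathcal B.\tag{6}$$
*With $r_j=\sum_b|F_{jb}|\bar v_b$, its parameters are $k$ and*
$$\tau=\sum_{b\in\mathcal B}\iota_b\|G_b\|,\qquad\delta=\sum_{b\in\mathcal D}d_b\kappa_b^2,\qquad\Gamma=\frac{r_1^2}4+2\sum_{j=2}^kr_j^2.$$

The choice $(d,F,G)=(0,\mathrm{Id},0)$ corresponds to partitioning all voltages. To describe better choices, we need two notions.

A nonempty set $\mathcal F\subset\mathcal B$ is *forcing* if the other buses can be ordered as $a_1,\dots,a_l$ with the following property, where $\mathcal F_i=\mathcal F\cup\{a_1,\dots,a_i\}$. For each $i$, there is a passive bus $b_i\in\mathcal F_{i-1}$ such that $a_i$ is the only bus $a\notin\mathcal F_{i-1}$ with $Y_{b_ia}\ne0$. This adapts zero forcing [2]. For example, the leaves of a radial network with nonzero line admittances form a forcing set when only the root is active.

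The network is *resistive-inductive* with respect to a bus $r$ if, for $\mathcal R=\mathcal B\setminus\{r\}$, the matrix $Y_{\mathcal{RR}}$ is invertible and equals $Y_1-\mathbf iY_2$ with Hermitian $Y_1,Y_2\succeq0$. We then set $Z'=Y_{\mathcal{RR}}^{-1}$ and $w=\max\{1,\|Z'Y_{\mathcal Rr}\|_\infty\}$. The entries $Z'_{bb}$ are the driving-point impedances. A connected network of lines with nonnegative resistances and reactances, without shunts or transformers, has this property with $w=1$.

▶ **Proposition 2.** *Write $Z=Y_{\mathcal{DD}}^{-1}$ when this inverse exists.*

1. *Every instance has a certificate with $G=0$ and $k$ equal to the number of nonpositive eigenvalues of $H_{\mathbf 1}$. If $Z$ exists, then $k\le g+q$, where $q$ is the number of singular values of $KZ$ that are at least $1$.*
2. *If $Z$ exists and $K|Z|$ has spectral radius less than $1$, there is a certificate with $G=0$ and $k=g$, in which $FV$ is a multiple of $V_{\mathcal A}$.*
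3. *For every forcing set $\mathcal F$, and whatever the loads, there is a certificate with $G=0$ and $k=|\mathcal F|$.*
4. *If the network is resistive-inductive with respect to $r$, there is a certificate with*
$$k=1,\qquad\delta=0,\qquad\Gamma\le2w^2,\qquad\tau\le2\max_{b\ne r}|Z'_{bb}|\sum_{b\ne r}\iota_b.$$

**Proof.** *1.* The form $H_{\mathbf 1}$ is nonpositive on $\{V:(YV)_{\mathcal D}=0\}$, so $k\ge g\ge1$. If it has no positive eigenvalue, take $d=0$ and $F=\mathrm{Id}$. Otherwise, let $\lambda_+$ be its smallest positive eigenvalue and take $d=\mathbf 1/\lambda_+$. The positive part of $\mathrm{Id}-H_d$ has rank $k$. Writing it as $F^{\mathsf H}F$ gives $F^{\mathsf H}F+H_d\succeq\mathrm{Id}$, hence (6).

If $V_{\mathcal A}=0$ and $I=Y_{\mathcal{DD}}V_{\mathcal D}$, then $H_{\mathbf 1}(V)=\|I\|^2-\|KZI\|^2$. This form is positive definite on a subspace of dimension $n-g-q$, so $k\le g+q$.

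For the next two parts we use Finsler's lemma: if a Hermitian form is positive definite on the kernel of a positive semidefinite form, then adding a large multiple of the latter makes it positive definite. After scaling $d$ and $F$, it therefore suffices to make $H_d$ positive definite on $\{V_{\mathcal A}=0\}$, respectively on $\{V_{\mathcal F}=0\}$.

*2.* Let $P=K|Z|$, $x=(\mathrm{Id}-P)^{-1}\mathbf 1$ and $y=(\mathrm{Id}-P^\top)^{-1}\mathbf 1$. These vectors are positive, with $Px<x$ and $P^\top y<y$. Set $d_b=y_b/x_b$. For $V\ne0$ with $V_{\mathcal A}=0$, and $I$ as above, we have $\kappa_b|V_b|\le\sum_aP_{ba}|I_a|$. The Cauchy–Schwarz inequality gives
$$\sum_bd_b\kappa_b^2|V_b|^2\le\sum_bd_b(Px)_b\sum_aP_{ba}\frac{|I_a|^2}{x_a}\le\sum_a\frac{(P^\top y)_a}{x_a}|I_a|^2<\sum_ad_a|I_a|^2.$$

*3.* Let $\mathcal V_i=\{V:V_{\mathcal F_i}=0\}$. On $\mathcal V_{i-1}$, the form $|(YV)_{b_i}|^2-\kappa_{b_i}^2|V_{b_i}|^2$ equals $|Y_{b_ia_i}V_{a_i}|^2$. It is thus positive semidefinite there, with kernel $\mathcal V_i$. If $H_d$ is positive definite on $\mathcal V_i$, increasing $d_{b_i}$ makes it positive definite on $\mathcal V_{i-1}$. We conclude by descending induction from $\mathcal V_l=\{0\}$.

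*4.* We have $Z'=R_1+\mathbf iR_2$ with $R_j=Z'^{\mathsf H}Y_jZ'\succeq0$. Let $R=R_1+R_2$ and $\zeta=\max_bR_{bb}\le\sqrt2\max_b|Z'_{bb}|$. For $I=(YV)_{\mathcal R}$, two applications of the Cauchy–Schwarz inequality give
$$|(Z'I)_b|\le\sum_{j=1,2}\sqrt{(R_j)_{bb}\,I^{\mathsf H}R_jI}\le\sqrt{\zeta\,I^{\mathsf H}RI}.$$
Since $V_{\mathcal R}=Z'I-Z'Y_{\mathcal Rr}V_r$, every bus satisfies $|V_a|^2\le2w^2|V_r|^2+2\zeta I^{\mathsf H}RI$. Take $d=0$, $FV=\sqrt2wV_r$ and $G=\sqrt{2\zeta}R^{1/2}$, padded with zeros at $r$. Then $\|G_b\|=\sqrt{2\zeta R_{bb}}\le\sqrt2\zeta$ and $r_1\le2\sqrt2w$. ◀

In the construction of part 1, $H_d\succeq-(\max_b\kappa_b^2/\lambda_+)\mathrm{Id}$, so $\Gamma\le8n\|F\|_F^2\le8nk(1+\max_b\kappa_b^2/\lambda_+)$. Only the logarithm of $\Gamma$ will enter the number of binary variables.

## 3 A conic relaxation built on a certificate

### 3.1 Valid inequalities

Fix a certificate. We keep $V$ as a variable next to $W$. For $b\in\mathcal B$, we impose
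$$|V_b|^2\le W_{bb}.\tag{7}$$
For $(b,a)\in\mathcal E$ with $b\ne a$ and for $\omega\in\{\pm1,\pm\mathbf i\}$, we impose
$$|V_b+\omega V_a|^2\le W_{bb}+W_{aa}+2\operatorname{Re}(\omega^*W_{ba}).\tag{8}$$
At a passive bus, a complex variable $U_b$ stands for $\underline v_b^2/V_b^*$, the inverse of $V_b$ in the circle of radius $\underline v_b$. A variable $X_b\in[0,\underline v_b^2]$ stands for $|U_b|^2$. We impose
$$(YV)_b=s_b^*U_b/\underline v_b^2,\qquad|U_b|^2\le X_b,\tag{9}$$
and the *load inequality*
$$|V_b-U_b|^2\le(W_{bb}-\underline v_b^2)(1-X_b/\underline v_b^2).\tag{10}$$
Finally, a variable $T$ stands for $\|FV\|^2+\|GYV\|^2$. For each $a\in\mathcal B$, we impose
$$Q(V)-|V_a|^2\le T-W_{aa}-\sum_{b\in\mathcal D}d_b\kappa_b^2(W_{bb}-X_b).\tag{11}$$
By (6), the left-hand side is a positive semidefinite form, so (11) is convex.

Problem (**C**) minimizes $\sum_ic_{1i}\operatorname{Re}S_i+\lambda$ subject to $\sum_ic_{2i}(\operatorname{Re}S_i)^2\le\lambda$, to (1), to the convex versions of (2)–(5), and to (7)–(11).

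▶ **Proposition 3.** *Every feasible point $(S,V)$ of* (**ACOPF**) *lifts to a feasible point of* (**C**) *with objective value $f(S)$, with $W=W(V)$ and with $T=\|FV\|^2+\|GYV\|^2$.*

**Proof.** Give each auxiliary variable the value it stands for. Constraints (7), (8) and (11) hold with equality, and (9) follows from (3). Since $U_b=\underline v_b^2V_b/W_{bb}$ and $X_b=\underline v_b^4/W_{bb}$, both sides of (10) equal $(W_{bb}-\underline v_b^2)^2/W_{bb}$. ◀

Each nonlinear constraint of (**C**) has the form $\|x\|^2\le yz$, $y,z\ge0$, with $x,y,z$ affine in the variables. A point is *feasible with tolerance* $\rho\in[0,1]$ if it satisfies all linear constraints, including $y,z\ge0$, and satisfies $\|x\|^2\le yz+\rho^2$ for each nonlinear one.

The next lemma shows that the relaxation error on $|U_b|^2$ is essentially no larger than the error on $|V_b|^2$.

▶ **Lemma 4.** *At a point feasible with tolerance $\rho$, every passive bus satisfies*
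$$|V_b|^2-|U_b|^2\le W_{bb}-X_b+8\rho.$$

**Proof.** Let $x=\sqrt{W_{bb}}$ and $u=\sqrt{X_b}$, so that $u\le\underline v_b\le x\le2$. By the inequality of arithmetic and geometric means, the right-hand side of (10) is
$$x^2+u^2-\underline v_b^2-x^2u^2/\underline v_b^2\le(x-u)^2.$$
Hence $|V_b|-|U_b|\le|V_b-U_b|\le x-u+\rho$. Constraints (7) and (9) give $|V_b|+|U_b|\le x+u+2\rho$. Therefore
$$|V_b|^2-|U_b|^2\le(x-u+\rho)(x+u+2\rho)=x^2-u^2+\rho(3x-u)+2\rho^2\le x^2-u^2+8\rho.\qquad◀$$

As a consequence, the error on the single variable $T$ controls all entries of $W$.

▶ **Theorem 5.** *Consider a point feasible with tolerance $\rho$ such that $T\le\|FV\|^2+\|GYV\|^2+e$, with $e\ge0$. Set $e'=e+(8\delta+2)\rho$ and $E=W-W(V)$. Then*
$$-\rho^2\le E_{aa}\le e'-\rho^2\quad(a\in\mathcal B),\qquad|E_{ba}|\le\sqrt2\,e'\quad((b,a)\in\mathcal E).$$

**Proof.** The lower bound is (7). By (9), $H_d(V)=\sum_bd_b\kappa_b^2(|U_b|^2-|V_b|^2)$. Rearranging (11) gives
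$$E_{aa}\le T-\|FV\|^2-\|GYV\|^2+\sum_{b\in\mathcal D}d_b\kappa_b^2\big(|V_b|^2-|U_b|^2-W_{bb}+X_b\big)+\rho^2.$$
By Lemma 4, this is at most $e+8\delta\rho+\rho^2\le e'-\rho^2$. In particular $|E_{aa}|\le e'$. For $b\ne a$, Constraint (8) reads
$$-2\operatorname{Re}(\omega^*E_{ba})\le E_{bb}+E_{aa}+\rho^2\le2e'.$$
The four values of $\omega$ bound the real and imaginary parts of $E_{ba}$ by $e'$ in absolute value. ◀

### 3.2 Connections to earlier works

Constraints (7)–(8) are implied by the $3\times3$ semidefinite blocks of Bingane, Anjos and Le Digabel [7]. The weights $d$ are multipliers in the sense of the S-procedure [10]. Partitioning only a few linear forms is classical for quadratic objectives with few negative eigenvalues [21], and branching only on independent variables is the aim of reduced-space methods such as [19]. To our knowledge, the load inequality (10) and its use in Theorem 5 are new.

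Lemma 4 is a convex counterpart of the fact that inversion is $1$-Lipschitz outside its circle. That fact underlies the fixed-point analyses of the load flow equations [9, 22]. The existence condition of [22, Corollary 1] is $\xi<1/4$, where $\xi=\max_b\sum_a|Z_{ba}s_a|/(e_be_a)$ and $e_b$ is the no-load voltage magnitude. By a diagonal similarity, the spectral radius of $K|Z|$ is at most $\xi\max_b(e_b/\underline v_b)^2$. Thus $\xi<1/4$ implies the hypothesis of Proposition 2(2) whenever $\underline v_b\ge e_b/2$ at all passive buses.

The values reported in [12, Table 1] give $\xi<0.35$ on nine of ten standard systems with up to 2383 buses, and $\xi<0.69$ on the tenth. This suggests that $k=g$ is common, although we have not checked it on the benchmark used in [18].

## 4 A MILP-based algorithm

### 4.1 Polyhedral outer-approximations

Ben-Tal and Nemirovski [5] prove the following. For $\eta\in(0,1]$, the cone $\{(x,t)\in\mathbb R^p\times\mathbb R:\|x\|\le t\}$ is contained in the projection of an explicit polyhedral cone with $O(p\log(2/\eta))$ variables and constraints, and this projection satisfies $\|x\|\le(1+\eta)t$.

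Let $M\ge1$ bound $y+z$ in every nonlinear constraint of (**C**), at all the lifted points of Proposition 3. Interval arithmetic on (1)–(2) provides such a bound. We write each constraint as $\|(2x,y-z)\|\le y+z$, approximate it with $\eta=\rho^2/M^2$, and add $y,z\ge0$ and $y+z\le M$. The lifted points remain feasible. Every solution satisfies
$$4\|x\|^2\le4yz+3\eta M^2,$$
so it is feasible with tolerance $\rho$. We call this LP ($\mathbf C_\rho$). It has $O((n^2+m)\log(2M/\rho))$ variables and constraints.

### 4.2 Binary variables to bound $T$

Fix an error budget $\mu>0$. We treat the two terms of $T$ separately.

#### 4.2.1 The term $\|FV\|^2$

Multiplying $V$ by a unit complex number changes neither feasibility nor $W(V)$. We may therefore require $(FV)_1$ to be real and nonnegative. Then $\|FV\|^2$ is a sum of $2k-1$ squares of real linear forms. The first form lies in $[0,r_1]$, and the two forms from row $j\ge2$ lie in $[-r_j,r_j]$.

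To each form $u\in[\underline u,\underline u+\Delta]$, we apply Yarotsky's construction [23], as formulated in [4]. We write $u=\underline u+\Delta x_0$ with $x_0\in[0,1]$. For $i=1,\dots,D$, we introduce $x_i\in[0,1]$ and $\alpha_i\in\{0,1\}$ subject to
$$2|x_{i-1}-\alpha_i|\le x_i\le2\min\{x_{i-1},1-x_{i-1}\}.\tag{12}$$
We define $T_1$ as the sum, over the $2k-1$ forms, of
$$\underline u^2+2\underline u\Delta x_0+\Delta^2\Big(x_0-\sum_{i=1}^D4^{-i}x_i\Big).$$

▶ **Proposition 6.** *These constraints have a solution for every $V$ satisfying (2) with $(FV)_1\ge0$. Every solution satisfies $0\le T_1-\|FV\|^2\le\Gamma4^{-D}$.*

**Proof.** Constraint (12) has a binary solution $\alpha_i$ exactly when $x_i=2\min\{x_{i-1},1-x_{i-1}\}$. In that case $4x_{i-1}(1-x_{i-1})=x_i+x_i(1-x_i)$. By induction,
$$x_0-\sum_{i=1}^D4^{-i}x_i=x_0^2+4^{-D}x_D(1-x_D).$$
Each term of $T_1$ thus exceeds $u^2$ by an amount in $[0,4^{-D}\Delta^2/4]$. The numbers $\Delta^2/4$ sum to $\Gamma$. ◀

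#### 4.2.2 The term $\|GYV\|^2$

Here we discard the directions with small singular values, an idea familiar from approximation schemes for graphs of low threshold rank [3]. The remaining directions are encoded jointly, with a number of binary variables that does not depend on the rank of $G$.

▶ **Proposition 7.** *Let $N=\lfloor2\tau^2/\mu\rfloor$. There is a linear system in $V$, a variable $T_2$, at most $4N$ binary variables and $O(N^3)$ other variables, with $O(1+N^3)$ constraints, such that:*

- *every $V$ with $|(YV)_b|\le\iota_b$ for all $b$ extends to a solution with $T_2\ge\|GYV\|^2$;*
- *every solution for which (9) holds satisfies $T_2\le\|GYV\|^2+2\mu$.*

**Proof.** Write $I=YV$. A bus with $\iota_b=0$ is passive with $s_b=0$, so $I_b=0$ in both statements. If $\tau=0$, then $GI=0$ and we take $T_2=0$. Otherwise, for the buses with $\iota_b\|G_b\|>0$, set
$$x_b=I_b\sqrt{\|G_b\|/(\tau\iota_b)},\qquad A_b=G_b\sqrt{\tau\iota_b/\|G_b\|}.$$
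The matrix $A$ with columns $A_b$ satisfies $Ax=GI$ and $\|A\|_F^2=\tau^2$. The current bounds imply $\|x\|\le1$.

View $A$ as a real linear map. Its singular value decomposition gives orthonormal real coordinates $u_j$ of $x$ such that
$$\|GI\|^2=\sum_jz_j^2,\qquad z_j=\sigma_ju_j,\qquad\sum_j\sigma_j^2=2\tau^2.$$
Let $1,\dots,p$ be the indices with $\sigma_j^2>\mu$, so that $p\le N$. Put $h=\sqrt2\mu/\tau$ and, for $\nu\in\mathbb Z^p$,
$$L_\nu(z)=2\mu+\sum_{j\le p}(2h\nu_jz_j-h^2\nu_j^2)=2\mu+\sum_{j\le p}\big(z_j^2-(z_j-h\nu_j)^2\big).$$
For every $\nu$, we have $L_\nu(z)\le\|GI\|^2+2\mu$.

Suppose now that $\|x\|\le1$, and let $\nu_j$ be an integer nearest to $z_j/h$. The discarded terms satisfy $\sum_{j>p}z_j^2\le\mu$, and the rounding error is at most $ph^2/4\le\mu$. Hence $L_\nu(z)\ge\|GI\|^2$. Moreover, the Cauchy–Schwarz inequality gives $\sum_j|z_j|\le\sqrt2\tau$, so
$$\|\nu\|_1\le\sqrt2\tau/h+p/2\le2\tau^2/\mu.$$
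Thus $\|\nu\|_1\le N$. If $p=0$, we take $T_2=2\mu$. Otherwise, it remains to model the choice of $\nu$.

Consider a graph with layers $0,\dots,2N$. Each layer contains the states $(j,\ell)$, for $1\le j\le p$ and integers $|\ell|\le N$, and a terminal state $(p+1,0)$. From a nonterminal state $(j,\ell)$, arcs labelled $+$, $-$ and $0$ lead to the states $(j,\ell+1)$, $(j,\ell-1)$ and $(j+1,0)$ of the next layer, when these exist. The terminal state has one arc, labelled $0$, to the next terminal state.

We send one unit of nonnegative flow from $(1,0)$ in the first layer to the terminal state in the last. Between consecutive layers, we require the total flow on the $+$ arcs and the total flow on the $-$ arcs to be binary. This uses $4N$ binary variables. At most one arc with each label leaves a state, so induction on the layers shows that the flow follows a single path.

Let $\beta_{j\ell}$ be the total flow, over all layers, on the $0$ arcs leaving $(j,\ell)$. For each $j\le p$, it equals $1$ for exactly one value $\ell=\nu_j$ and vanishes otherwise. Every $\nu$ with $\|\nu\|_1\le N$ occurs, since it needs $p+\|\nu\|_1\le2N$ arcs. We finally impose
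$$z_j=\sum_\ell z_{j\ell},\qquad|z_{j\ell}-h\ell\beta_{j\ell}|\le\frac h2\beta_{j\ell},\qquad T_2=2\mu+\sum_{j,\ell}(2h\ell z_{j\ell}-h^2\ell^2\beta_{j\ell}).$$
These constraints state that $\nu_j$ is an integer nearest to $z_j/h$ and that $T_2=L_\nu(z)$. ◀

### 4.3 The iterative scheme

Given a certificate and an accuracy $\varepsilon\in(0,1]$, set
$$\mu=\varepsilon/6,\qquad\rho=\mu/(8\delta+2),\qquad D=\max\{0,\lceil\log_4(6\Gamma/\varepsilon)\rceil\}.$$
Problem $\mathbf{MILP}(\varepsilon)$ consists of ($\mathbf C_\rho$), the two systems of Section 4.2, and the constraint $T\le T_1+T_2$. Any valid linear cuts, such as those derived from a semidefinite relaxation as in [18, Section 4.1], may be appended without affecting the error bounds or the number of binary variables.

**0. Input:** tolerances $\mathsf{targetOptGap}\ge0$ and $\bar\varepsilon\in[0,1]$.

**1. Initialization:** let $\overline{\mathsf{obj}}$ be the cost of a known feasible point, or $+\infty$ if none is known. Set $\mathsf{LB}_{-1}=-\infty$.

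**2. Iterations:** for $t=0,1,2,\dots$

- **2.1.** Choose a certificate, possibly depending on $t$, and solve $\mathbf{MILP}(4^{-t})$. Stop if it is infeasible.
- **2.2.** Extract $(S^t,W^t,V^t)$ from an optimal solution. Let $\mathsf{LB}_t$ be the larger of its value and $\mathsf{LB}_{t-1}$.
- **2.3.** Stop if $\overline{\mathsf{obj}}-\mathsf{LB}_t\le\mathsf{targetOptGap}$, or if $\max\{\mathsf{res}(S^t,V^t),f(S^t)-\mathsf{LB}_t\}\le\bar\varepsilon$.

▶ **Theorem 8.** *Consider any instance with positive lower voltage bounds and $g\ge1$.*

**(a)** *For every certificate and every $\varepsilon\in(0,1]$, $\mathbf{MILP}(\varepsilon)$ is a relaxation of* ($\mathbf{ACOPF_W}$) *with at most*
$$(2k-1)\max\{0,\lceil\log_4(6\Gamma/\varepsilon)\rceil\}+48\tau^2/\varepsilon\tag{13}$$
*binary variables. It has $O\big((n^2+m)\log(2M/\rho)+k(D+1)+(\tau^2/\varepsilon)^3\big)$ variables and constraints. At each of its feasible points,*
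$$\max_{(b,a)\in\mathcal E}|W_{ba}-V_bV_a^*|\le\varepsilon,\qquad\mathsf{err}(W)\le20\varepsilon,\qquad\mathsf{res}(S,V)\le\Lambda\varepsilon,$$
*and $f(S)$ exceeds the objective value by at most $\varepsilon$.*

**(b)** *If $\bar\varepsilon>0$, the algorithm stops after at most $1+\lceil\log_4(\Lambda/\bar\varepsilon)\rceil$ MILP solves.*

**(c)** *If $\mathsf{targetOptGap}=\bar\varepsilon=0$, one of the following holds.*

- *The algorithm stops at step 2.3 with a global minimizer.*
- *The algorithm stops at step 2.1, and the instance is infeasible.*
- *The algorithm does not stop, and the instance is feasible. The sequence $\mathsf{LB}_t$ is nondecreasing. There are $C,\gamma>0$, depending only on the instance, such that $0\le\mathsf{val}-\mathsf{LB}_t\le C4^{-\gamma t}$ and $(S^t,W^t)$ lies within distance $C4^{-\gamma t}$ of the set of global minimizers of* ($\mathbf{ACOPF_W}$).

**Proof.** *(a)* Take a feasible $(S,V)$ and rotate $V$ so that $(FV)_1\ge0$. Its lift from Proposition 3 is feasible in ($\mathbf C_\rho$). By Propositions 6 and 7, it extends to a point with $T\le T_1+T_2$. Hence the MILP is a relaxation. It has at most $(2k-1)D+4N$ binary variables, and $4N\le48\tau^2/\varepsilon$. The size bound follows from Sections 4.1 and 4.2.

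Conversely, since $\Gamma4^{-D}\le\mu$, every feasible point of the MILP satisfies the hypotheses of Theorem 5 with $e=3\mu$ and $e'=4\mu$. Therefore $|E_{ba}|\le4\sqrt2\mu\le\varepsilon$. In particular $|V_b|^2\le5$ and $|W_{ba}|\le6$, so
$$\big||W_{ba}|^2-|V_bV_a|^2\big|\le11\varepsilon,\qquad\big|W_{bb}W_{aa}-|V_bV_a|^2\big|\le|E_{bb}|W_{aa}+|V_b|^2|E_{aa}|\le9\varepsilon.$$
This bounds $\mathsf{err}(W)$. The pair $(S,W)$ satisfies the convex versions of (2), (3) and (5) exactly, and that of (4) within $\rho\le\varepsilon$. Replacing $W$ by $W(V)$ gives $\mathsf{res}(S,V)\le\Lambda\varepsilon$. Finally, $f(S)$ exceeds the objective by at most $\rho^2\le\varepsilon$.

*(b)* By (a), each iterate satisfies
$$\mathsf{LB}_t\le\mathsf{val},\qquad f(S^t)-\mathsf{LB}_t\le4^{-t},\qquad\mathsf{res}(S^t,V^t)\le\Lambda4^{-t}.\tag{14}$$
The second test of step 2.3 thus succeeds once $\Lambda4^{-t}\le\bar\varepsilon$.

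*(c)* If a test of step 2.3 succeeds, then the known feasible point or $(S^t,V^t)$ is feasible with cost at most $\mathsf{LB}_t\le\mathsf{val}$. It is therefore optimal. If a relaxation is infeasible, so is the instance.

Suppose that the algorithm does not stop. The points $(S^t,V^t)$ lie in the compact semialgebraic set $\mathcal X$ defined by (1) and $|V_b|\le3$. By (14), their limit points are feasible. Hence the set $\mathcal O$ of global minimizers is nonempty. It is the zero set on $\mathcal X$ of
$$\varphi(S,V)=\max\{\mathsf{res}(S,V),f(S)-\mathsf{val}\}\ge0,$$
and (14) gives $\varphi(S^t,V^t)\le\Lambda4^{-t}$.

We use the Łojasiewicz inequality [8, Corollary 2.6.7]: if $\varphi$ and $\psi$ are continuous semialgebraic functions on a compact semialgebraic set, and $\psi$ vanishes wherever $\varphi$ does, then $|\psi|\le c|\varphi|^\gamma$ for some $c>0$ and $\gamma\in(0,1]$. Taking for $\psi$ the distance to $\mathcal O$ gives $\psi(S^t,V^t)\le c\Lambda^\gamma4^{-\gamma t}$.

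The maps $f$ and $V\mapsto W(V)$ are Lipschitz on $\mathcal X$. Since $\mathsf{val}-\mathsf{LB}_t\le\mathsf{val}-f(S^t)+4^{-t}$, and since $W^t$ is entrywise within $4^{-t}$ of $W(V^t)$, both estimates follow. ◀

With the certificates of Proposition 2(1)–(3), the last term of (13) vanishes, and each iteration adds at most $2k-1$ binary variables. For a fixed such certificate, enumeration solves $\mathbf{MILP}(\varepsilon)$ with $O(\varepsilon^{-(k-1/2)})$ LPs. The exponent is $g-1/2$ under the spectral condition, whatever the treewidth.

With the certificate of Proposition 2(4), the bound (13) depends only on $w$, $\tau$ and $\varepsilon$. However, $\Lambda$ may be large when lines are short. The next statement removes it by measuring violations relative to the ratings.

▶ **Corollary 9.** *Suppose in addition that the network is resistive-inductive and that all $\bar S_{ba}$ are positive. Let $\tau$ be as in Proposition 2(4), and let $\eta\in(0,1]$. One MILP with at most $\lceil\log_4(24w^2/\eta^2)\rceil+96\tau^2/\eta^2$ binary variables either certifies infeasibility or returns a point $(S,V)$ such that:*

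- *(1) holds and $f(S)\le\mathsf{val}+\eta^2$;*
- *(2) and (5) are violated by at most $\eta^2$;*
- *(3) is violated by at most $\eta\hat s_b/\underline v_b$, and (4) by at most $\eta\bar S_{ba}/\underline v_b+\eta^2$.*

**Proof.** Take $\varepsilon=\eta^2/2$. Let $J$ be either $(YV)_b$, with rating $\iota=\iota_b$, or $I_{ba}(V)$, with rating $\iota=\bar S_{ba}/\underline v_b$. Let $P(W)$ be the linear form that replaces $V_bJ^*$. If $\iota=0$, then (3) holds exactly at $b$ by (9). Otherwise, put $c=\sqrt\varepsilon/\iota$ and add to (**C**) the constraints
$$|V_b+\omega cJ|^2\le W_{bb}+\varepsilon+2c\operatorname{Re}(\omega^*P(W)),\qquad\omega\in\{\pm1,\pm\mathbf i\}.$$
They are valid because $|J|\le\iota$ at feasible points. In the resulting MILP, Theorem 5 gives
$$2c\operatorname{Re}\big(\omega^*(V_bJ^*-P(W))\big)\le E_{bb}+\rho^2+\varepsilon\le2\varepsilon.$$
Thus $|V_bJ^*-P(W)|\le\sqrt2\varepsilon/c=\eta\iota$, which proves the last item. The other claims follow from Theorem 8(a). ◀

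## 5 Lower bounds

An *$\varepsilon$-relaxation with $p$ integer variables* is the projection on $(S,W)$ of a convex set in which $p$ auxiliary coordinates are restricted to be integers, subject to two conditions. It must contain every feasible point of ($\mathbf{ACOPF_W}$), and all its points must satisfy $\mathsf{err}(W)\le\varepsilon$. There is no restriction on its size. By Theorem 8, $\mathbf{MILP}(\varepsilon/20)$ defines such a relaxation. Methods that discard feasible points by using the objective are outside this definition.

▶ **Proposition 10.**

1. *Consider a connected instance with a certificate satisfying $G=0$ and $k=g$, and with a passive bus such that $s_b\ne0$. Suppose that at some feasible point, (2), (4) and (5) hold strictly and each active injection lies in the interior of its rectangle. Then every $\varepsilon$-relaxation has $p\ge(2g-1)\log_4(1/\varepsilon)-O(1)$ as $\varepsilon\to0$.*
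2. *For each $\eta\in(0,1/2]$ and $n\ge2$, there is an instance with $g=1$ in which $K|Z|$ has spectral radius $(1+\eta)/(1-\eta)$, and every $\varepsilon$-relaxation with $\varepsilon<4\eta^2$ has $p\ge n-1$. All its certificates with $G=0$ have $k\ge n-1$.*
3. *For each $\varepsilon\in(0,1/68]$, there is an instance with a certificate satisfying $k=1$, $\Gamma\le1$ and $\tau\le7$, for which every $\varepsilon$-relaxation has $p\ge1/(120\varepsilon)$.*

**Proof.** We use the parity argument of Lubin, Vielma and Zadik [17]. If $W=(W(V)+W(V'))/2$, then
$$W_{bb}W_{aa}-|W_{ba}|^2=|V_bV'_a-V_aV'_b|^2/4.$$
Call two feasible voltage vectors *separated* if $|V_bV'_a-V_aV'_b|>2\sqrt\varepsilon$ on some line. Their integer coordinates cannot agree modulo $2$, since their midpoint would then belong to the relaxation. A pairwise separated family therefore has at most $2^p$ members.

*1.* Let $V^0$ be the given voltage vector and let $\Phi(V)=(V_b(YV)_b^*-s_b)_{b\in\mathcal D}$. If $D\Phi(V^0)h=0$, then
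$$|(Yh)_b|=|s_b||h_b|/|V_b^0|^2\le\kappa_b|h_b|\qquad(b\in\mathcal D).$$
Thus $H_d(h)\le0$, and (6) shows that $F$ is injective on $\ker D\Phi(V^0)$. This kernel has real dimension at most $2g$, so $D\Phi(V^0)$ is surjective.

Fix a bus $r$. Since $\mathbf iV^0$ belongs to the kernel, the equations $\Phi(V)=0$ and $\operatorname{Im}(V_r/V_r^0)=0$ define a manifold $\mathcal M$ of dimension $2g-1$ near $V^0$. By strictness, its points near $V^0$ are feasible for a suitable $S$.

Let $\Psi(V)$ list the ratios $V_a/V_b$ on the lines. If a tangent vector $h$ of $\mathcal M$ satisfies $D\Psi(V^0)h=0$, connectivity gives $h=cV^0$ for some $c\in\mathbb C$. The phase condition gives $\operatorname{Im}c=0$, and the bus with $s_b\ne0$ gives $\operatorname{Re}c=0$. Hence $\Psi$ is an immersion on $\mathcal M$ at $V^0$, and it is bi-Lipschitz on a neighborhood. As voltages are bounded away from zero, a grid of mesh proportional to $\sqrt\varepsilon$ in a chart gives $\Omega(\varepsilon^{-(2g-1)/2})$ pairwise separated points.

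In the two remaining constructions, we take the thermal limits, the angle limits and the generator limits at bus $0$ wide enough to admit the listed points.

*2.* Take a star with a generator at its center $0$, where $|V_0|=2$, and with lines of unit conductance. Each leaf has demand $1-\eta^2$ and voltage bounds $[1-\eta,1+\eta]$. Then $Z=\mathrm{Id}$ and $\kappa_b=(1+\eta)/(1-\eta)$. The $2^{n-1}$ vectors with $V_0=2$ and $V_b=1\pm\eta$ are feasible. They are pairwise separated when $\varepsilon<4\eta^2$. Moreover, $H_d\le0$ on $\{V_0=0\}$. If $G=0$, then (6) forces $F$ to be injective on this subspace.

*3.* Let $l=\lfloor1/(17\varepsilon)\rfloor\ge4$. We use a complete graph, on which any matrix $Y$ can be realized. Bus $0$ has a generator, $|V_0|=1$ and $(YV)_0=0$. Buses $a=1,\dots,l$ have real injections in $[-2/l,2/l]$ and $(YV)_a=V_a-V_0$. For each $\beta\in\{\pm1\}^l$, there is a passive bus with zero demand and
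$$(YV)_\beta=V_\beta-V_0-l^{-1/2}\sum_{a=1}^l\beta_a(V_a-V_0).$$
All buses except $0$ have voltage bounds $[1/2,3/2]$.

Take $FV=\sqrt3V_0$, $d_\beta=3$, and $G$ equal to $\sqrt3$ times the coordinate projection on buses $1,\dots,l$. The Cauchy–Schwarz inequality gives (6). Since $\iota_a=4/l$, we have $\tau=4\sqrt3$ and $\Gamma=3/4$.

Each $\chi\in\{\pm1\}^l$ gives a feasible vector
$$V_0=1,\qquad V_a=1+\chi_a/l,\qquad V_\beta=1+l^{-3/2}\beta^\top\chi.$$
If $\chi$ and $\chi'$ differ in at least $l/4$ positions, their voltages at the bus $\beta=\chi$ differ by at least $1/(2\sqrt l)>2\sqrt\varepsilon$. They are thus separated on the line joining $\beta$ to $0$. By Hoeffding's inequality, a Hamming ball of radius $l/4$ contains at most a fraction $e^{-l/8}$ of the cube. Greedy selection gives at least $e^{l/8}$ pairwise separated points. Hence $p\ge l/(8\ln2)\ge1/(120\varepsilon)$, where we used $l\ge4/(85\varepsilon)$. ◀

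## 6 Conclusion and perspectives

For instances with positive lower voltage bounds and a controllable bus, the alternatives of [18, Theorem 9] can be obtained with a geometric rate and an explicit bound on the number of binary variables. Under a sharp spectral condition, fixed loads require no partition. In resistive-inductive networks, the number of binary variables at a given accuracy is bounded in terms of the total loading and the no-load voltage ratios alone.

Several questions remain open. The exponent $\gamma$ in Theorem 8(c) is not explicit. The instances of Proposition 10(3) have exponentially many buses and a nonsymmetric admittance matrix, so a better order than $1/\varepsilon$ may hold for resistive-inductive networks. Finally, experiments are needed to determine how the choice of certificate affects MILP solution times.
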